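\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=2.4cm,vmargin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\A}{\mathcal A}
\newcommand{\Hil}{\mathcal H}

\title{Long-time activity of excitatory and inhibitory populations\\ with slow synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

%Abstract:
We show that the Wilson-Cowan model governs the long-time behavior of infinite, noiseless, globally coupled populations of excitable units with slow synapses, without assuming the Ott-Antonsen ansatz. The units can be any smooth phase model with a linear, nonnegative response to its input and nondegenerate saddle-node thresholds. The excitabilities can follow any rapidly decaying $C^1$ density, and the initial phases need only satisfy an entropy bound. We prove that the fluctuations of the activity are bounded in mean square, for all times, by a fixed multiple of those of the input plus a constant. Suppose that, in a trapping region, the only recurrent motions of the Wilson-Cowan system are finitely many hyperbolic fixed points and cycles. For slow enough synapses, every solution starting there then either converges exactly to one of the fixed points, or eventually stays close to one of the cycles. For Adler units and theta neurons with smooth, compactly supported densities, the second alternative is convergence to a unique periodic orbit.

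\bigskip

% Lead Paragraph:
\noindent\textbf{Rate models describe a neural population by a single number, its activity, and discard the phases of the neurons. This is safe only if those phases never organize themselves into a collective rhythm that the model does not predict. In a network without noise, all that opposes such organization is the diversity of the neurons. Its effect can be computed exactly for a few special neuron models, by a method due to Ott and Antonsen. Here we obtain a balance law that controls it for general excitable phase models. The law rests on a simple fact: two neurons that receive the same input overtake each other at a relative speed that does not depend on that input. We use it to prove that a heterogeneous network with slow synapses, away from bifurcations, keeps oscillating only where the Wilson-Cowan model does.}

\section{Introduction}

The equations of Wilson and Cowan \cite{WC} are the standard description of a neural oscillator, that is, of an excitatory population coupled to an inhibitory one. Ermentrout showed by averaging that equations of this type approximate a spiking network when the synapses are slow \cite{Ermentrout}. Averaging leaves a small error, and over long times that error matters. A ripple in the input can synchronize some of the units, and these can then sustain the ripple. For identical neurons the asynchronous state can be unstable even with slow synapses \cite{AvV}. Heterogeneity can restore its linear stability \cite{Neltner}, but this does not say what happens to a network that starts far from that state.

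Exact results became possible with the ansatz of Ott and Antonsen \cite{OA08,OA09}, which was applied to spiking neurons in \cite{Luke,MPR}. Roulet and Mindlin \cite{RM} used it to compute the activities of a neural oscillator made of Adler units or theta neurons, with Lorentzian excitabilities. They recovered Wilson-Cowan behavior in large regions of parameter space, and pointed out that such agreement requires a further collapse of the dimension. They also found chaos, so the collapse cannot hold unconditionally. For the Lorentzian equations it takes place in the limit of slow synapses \cite{Devalle,Contreras}. Other distributions are handled by rational approximation \cite{PM,Gast}. In all of these works the phase velocity has only one harmonic.

The decay of a mean field through heterogeneity alone is a form of Landau damping \cite{SMM}. For the Kuramoto model it has been proved near the incoherent state \cite{FGG,Dietert} and near partially locked states \cite{DFG}. Dietert also proved that incoherence is globally stable at weak coupling, by an energy estimate that uses the single harmonic \cite{Dietert}. We know of no earlier nonlinear result of this kind for a population with several harmonics in which resting and firing units coexist.

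In this work we prove such a result, for all initial states that satisfy an entropy bound. We show that a heterogeneous population has a finite gain from its input to its activity, and that for small, slow signals this gain is the slope of its stationary response curve. These two facts determine the long-time behavior of the network. The couplings can be arbitrarily strong, and the required slowness of the synapses does not depend on the initial phases.

Section \ref{sec:model} introduces the model and states the results. Section \ref{sec:balance} derives the balance law, and Section \ref{sec:activity} uses it to estimate the activity. Section \ref{sec:WC} compares the network with the Wilson-Cowan system. Section \ref{sec:adler} sharpens the comparison for the two kinds of units studied in \cite{RM}, and Section \ref{sec:conclusions} discusses the scope of the results. Two estimates are proved in the appendices.

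\section{Coupled excitable units} \label{sec:model}

We first describe one population. A unit with excitability $\omega$ that receives a continuous input $I(t)$ obeys
\begin{equation} \label{eq:unit}
 \dot\theta=v_{\omega+I(t)}(\theta),\qquad v_x(\theta)=A(\theta)+xB(\theta).
\end{equation}
We call $x$ the drive. The excitabilities have probability density $g(\omega)$. The phases of the units with a given $\omega$ have probability density $f_\omega(\theta,t)$, which is transported by Eq.~\eqref{eq:unit}. We make three assumptions.

\begin{itemize}
\item[(H1)] $A$ and $B$ are smooth and $2\pi$-periodic, $B\geqslant0$, $B\not\equiv0$, and $A>0$ wherever $B=0$. On $\{B>0\}$, the function $-A/B$ attains its maximum $x_+$ at a single point, which is a nondegenerate critical point. If $B$ has no zeros, the same holds for the minimum $x_-$. Otherwise we set $x_-=-\infty$.
\item[(H2)] $g$ is $C^1$, and $g$ and $g'$ decay faster than any power of $|\omega|$.
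\item[(H3)] The entropy $\Ent f=\oint f\log(2\pi f)\dd\theta$ satisfies $\Ent f_\omega(\cdot,0)\leqslant E_0(1+|\omega|)$ for some $E_0$.
\end{itemize}

Adler units ($A=-\cos\theta$, $B=1$) and theta neurons ($A=1-\cos\theta$, $B=1+\cos\theta$) satisfy (H1). So do units with any number of harmonics, with several resting states, or with a refractory arc on which $B$ vanishes. Assumption (H2) includes Gaussians. Assumption (H3) includes all bounded initial densities, and involves no smallness or smoothness.

For $x_-<x<x_+$ the field $v_x$ changes sign. We call these drives resting, and set $\Omega(x)=0$ for them. The drives outside $[x_-,x_+]$ are firing, with rate $\Omega(x)=(\oint{\rm d}\theta/v_x)^{-1}$. The stationary response curve of the population is the $C^1$ function
\begin{equation*}
 F(I)=\int g(\omega)\,\Omega(\omega+I)\dd\omega .
\end{equation*}

The activity is the flux of units through the spiking phase. We average this flux over a window $w(\theta)$, a smooth probability density on the circle that can be as narrow as we wish:
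\begin{equation} \label{eq:phi}
 \phi(t)=\int g(\omega)\oint w(\theta)\,v_{\omega+I(t)}(\theta)\,f_\omega(\theta,t)\dd\theta\dd\omega .
\end{equation}
Equivalently, $\phi$ is the population average of $\frac{\rm d}{{\rm d}t}\Sigma(\theta)$, where the primitive $\Sigma$ of $w$ increases by one in each turn.

We now couple $n$ populations, each with its own $A$, $B$, $g$ and $w$, through synapses with time constant $\tau$:
\begin{equation} \label{eq:network}
 \tau\dot X_j=-X_j+\phi_j,\qquad I_j=\sum_lK_{jl}X_l .
\end{equation}
The real matrix $K$ is arbitrary. The neural oscillator has $n=2$, with one positive column and one negative column. Since $|\phi_j|\leqslant C(1+|I_j|)$, solutions do not blow up. The Wilson-Cowan system associated with the network is
\begin{equation} \label{eq:WC}
 \frac{{\rm d}X_j}{{\rm d}s}=-X_j+F_j\Big(\sum_lK_{jl}X_l\Big),\qquad s=t/\tau,
\end{equation}
and we denote its flow by $\Psi^s$. Constant external inputs amount to translations of the densities $g$.

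Our first result concerns a single population. We write $\|\cdot\|$ for the norm of $L^2(0,T)$, and $G_\tau h(t)=\tau^{-1}\int_0^te^{-(t-t')/\tau}h(t')\dd t'$ for the synaptic filter.

\begin{theorem} \label{th:gain}
Assume {\rm(H1)--(H3)}, fix a number $I_*$, and write $u(t)=I(t)-I_*$.

{\rm(a)} There is a constant $\Gamma$ such that, for every input and every $T$,
\begin{equation} \label{eq:gain}
 \|\phi-F(I_*)\|\leqslant C_0+\Gamma\|u\| .
\end{equation}

{\rm(b)} For every $\eta>0$ there are $\delta,\tau_0>0$ such that, if $|u|\leqslant\delta$ and $\tau\geqslant\tau_0$, then for every $T$
\begin{equation} \label{eq:slope}
 \big\|G_\tau\big[\phi-F(I_*)-F'(I_*)u\big]\big\|\leqslant C_0+\eta\|u\| .
\end{equation}
The numbers $\Gamma$, $\delta$ and $\tau_0$ do not depend on the initial state. The constant $C_0$ depends on it only through $E_0$, and is independent of $T$, $\tau$ and the input.
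\end{theorem}

A trapping region is a compact set $\mathcal R$ that $\Psi^s$ maps into its interior for all $s>0$. If the function $B$ of every population has a zero, then each $F_j$ is sublinear and every large ball is a trapping region.

\begin{theorem} \label{th:main}
Let all the populations satisfy {\rm(H1)} and {\rm(H2)}. Let $\mathcal R$ be a trapping region of Eq.~\eqref{eq:WC} in which the chain recurrent set consists of finitely many hyperbolic fixed points and hyperbolic cycles. For every $\varepsilon>0$ there is $\tau_0$ such that, if $\tau\geqslant\tau_0$, every solution of the network with $X(0)\in\mathcal R$ and initial phases satisfying {\rm(H3)} does one of the following.

{\rm(i)} Both $X(t)$ and $\phi(t)$ converge to a fixed point $X_*$ of Eq.~\eqref{eq:WC}, with $\int_0^\infty|\phi-X_*|^2\dd t<\infty$, and the distribution of phases and excitabilities converges weakly to a stationary one.

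{\rm(ii)} From some time on, $X(t)$ stays within $\varepsilon$ of a cycle of Eq.~\eqref{eq:WC} and travels around it.
\end{theorem}

For $n=2$, the hypothesis holds when all the fixed points and cycles in $\mathcal R$ are hyperbolic and there are no saddle connections. This is the situation off the curves of a bifurcation diagram. Every stable fixed point or cycle does occur in the theorem, as one sees by taking a small trapping region around it.

\begin{theorem} \label{th:cycle}
In Theorem \ref{th:main}, suppose also that the units are Adler units or theta neurons, and that the densities $g$ are smooth and compactly supported. If $\varepsilon$ is small and $\tau_0$ is large, then in case {\rm(ii)} $X(t)$ converges to a periodic orbit. This orbit depends on the Wilson-Cowan cycle and on $\tau$, but not on the initial state.
\end{theorem}

\section{A balance law for the firing units} \label{sec:balance}

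In this section and the next we label the units by their reference drive $x=\omega+I_*$, and regard $g$ and $f$ as functions of $x$. The velocity is then $v_x+uB$. The constants $C$ and $c>0$ do not depend on $T$, the input or the initial state, while $C_0$ may also depend on $E_0$. The quantities $C$, $C_0$ and $1/c$ may grow like a power of $1+|x|$, which is harmless by (H2). They stay bounded as $x$ approaches a threshold.

We cover the firing drives by compact intervals $J$ with bounded overlap, which we call bands. The length $\mu\leqslant1$ of a band is comparable to its distance from the threshold, or to $1$ if that distance is larger. Let $y$ be the distance from $\theta$ to the phase at which the corresponding saddle-node occurs. By (H1), on a band
\begin{equation} \label{eq:sizes}
 |v_x|\asymp\mu+y^2,\qquad|\Omega|\asymp\mu^{1/2},\qquad
 |\partial_\theta v_x|\leqslant C|v_x|^{1/2},\qquad|B'|\leqslant CB^{1/2}.
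\end{equation}
The last two bounds are the inequality $h'^2\leqslant2h\sup|h''|$ for nonnegative periodic functions $h$.

Fix a band. The stationary density at drive $x$ is $f_x^0=\Omega(x)/v_x$. The deviation $d_x=f_x-f^0_x$ has zero mean and satisfies
\begin{equation} \label{eq:d}
 \partial_td+\partial_\theta\big[(A+uB+xB)\,d+uBf^0\big]=0 .
\end{equation}
Our aim is to estimate averages $\langle k,d\rangle=\int_J\oint k\,d\dd\theta\dd x$. We may suppose that the initial densities have been convolved in $\theta$ with a smooth kernel. This does not increase the entropy and justifies the calculations below, and the final estimate passes to the limit as the kernel shrinks.

Let $\Hil h(x)={\rm p.v.}\int h(x')\dd x'/(x-x')$. This operator is antisymmetric on $L^2(\mathbb R)$, and its Fourier multiplier has modulus $\pi$. For real, compactly supported $h\in L^2$, symmetrization gives
\begin{equation} \label{eq:commutator}
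 \int h\,\Hil h\dd x=0,\qquad 2\int xh\,\Hil h\dd x=\Big(\int h\dd x\Big)^2 .
\end{equation}
Take a real weight $a(x)$ supported in $J$, let $D_x$ be the primitive of $d_x$ in $\theta$ with zero mean, and define
\begin{equation*}
 \varrho_a(\theta,t)=\int a\,d\dd x,\qquad Q(t)=\oint\!\!\int aD\;\Hil(ad)\dd x\dd\theta .
\end{equation*}
The quantity $Q$ compares the phases of pairs of units, with a weight inversely proportional to the difference of their drives. It is a singular relative of Bony's interaction functional in kinetic theory \cite{Bony}.

Integration by parts in $\theta$ and the antisymmetry of $\Hil$ give $\dot Q=2\oint\!\int a\,\partial_tD\;\Hil(ad)\dd x\dd\theta$. Here $-\partial_tD$ is the bracket in Eq.~\eqref{eq:d}, up to a term independent of $\theta$ that does not contribute. The part $A+uB$ of the velocity is common to all units, so it drops out by the first identity in Eq.~\eqref{eq:commutator}, whatever its harmonics are. The second identity evaluates the part $xB$. We are left with the balance law
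\begin{equation} \label{eq:balance}
 \dot Q=-\oint B\varrho_a^2\dd\theta+2u\,\big\langle aB\,\Hil(af^0),\,d\big\rangle .
\end{equation}

The functional $Q$ need not stay bounded when the units synchronize, but it is controlled by the entropy. The Lebedev-Milin inequality (see \cite{OPS}) states that a real trigonometric polynomial $h=\sum_{m\neq0}h_me^{im\theta}$ satisfies
\begin{equation*}
 \log\oint e^h\,\frac{{\rm d}\theta}{2\pi}\leqslant\sum_{m\geqslant1}m|h_m|^2 .
\end{equation*}
Jensen's inequality gives $\oint hf\dd\theta\leqslant\Ent f+\log\oint e^h{\rm d}\theta/2\pi$. Put $\hat f(m)=\oint e^{-im\theta}f\dd\theta$ and choose $h_m=\hat f(m)/|m|$ up to an arbitrary order. We obtain $\sum_{m\geqslant1}|\hat f(m)|^2/m\leqslant\Ent f$. Parseval's identity then yields
\begin{equation} \label{eq:Qbound}
 |Q|\leqslant\int a^2\sum_{m\geqslant1}\frac{|\hat d_x(m)|^2}{m}\dd x\leqslant2\int a^2\big(\Ent f_x+\Ent f_x^0\big)\dd x .
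\end{equation}

The entropy, in turn, is produced only by the input. Since $v_xf^0_x$ does not depend on $\theta$,
\begin{equation*}
 \frac{\rm d}{{\rm d}t}\oint f_x\log\frac{f_x}{f^0_x}\dd\theta=-u\oint\kappa_xf_x\dd\theta=-u\oint\kappa_xd_x\dd\theta,\qquad
 \kappa_x=\frac{\partial_\theta(Bf^0_x)}{f_x^0}=B'-B\frac{\partial_\theta v_x}{v_x}.
\end{equation*}
By Eq.~\eqref{eq:sizes}, $|\log f^0|\leqslant C(1+|\log\mu|)$, and the integral of this bound over $J$ is at most $C$. We integrate Eq.~\eqref{eq:balance} in time and apply Eq.~\eqref{eq:Qbound} at both ends. For $|a|\leqslant1$ the result is
\begin{equation} \label{eq:dissipation}
 \int_0^T\!\!\oint B\varrho_a^2\dd\theta\dd t\leqslant C_0+2\int_0^Tu\,\big\langle a\sqrt B\,k_a,\,d\big\rangle\dd t,\qquad
 k_a=\Hil\big(a\sqrt Bf^0\big)-\frac{a\kappa}{\sqrt B}.
\end{equation}
Where $B=0$ we also have $\kappa=0$, and we set the quotient to zero.

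The right side of Eq.~\eqref{eq:dissipation} involves $d$ with a new weight. We close the estimate by treating all weights at once, in the manner of Cotlar's bound for the Hilbert transform \cite{Cotlar}. For $k(x)=\int e^{i\xi x}\check k(\xi)\dd\xi$, let $\|k\|_\A=\int|\check k(\xi)|\dd\xi$ be the Wiener norm. If $k$ also depends on $\theta$, the modulus is replaced by the norm of $L^2({\rm d}\theta)$. The Wiener norm is submultiplicative for products with functions of $x$, and $\Hil$ multiplies it by $\pi$.

A function given only on $J$ has an extension with
\begin{equation*}
 \|k\|_\A\leqslant C[k],\qquad[k]=\sup_{x\in J}\Big(\|k\|_{L^2({\rm d}\theta)}+\mu\|\partial_xk\|_{L^2({\rm d}\theta)}\Big).
\end{equation*}
To see this, continue $k$ linearly to zero over a distance $\mu$ on each side of $J$, and apply the Cauchy-Schwarz inequality with weight $1+\mu^2\xi^2$, followed by Plancherel's identity.

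By Eq.~\eqref{eq:sizes}, both $\sqrt Bf^0$ and $\kappa/\sqrt B$ are bounded by $C(\mu+y^2)^{-1/2}$. The same is true after applying $\mu\partial_x$, because $\mu/|v_x|\leqslant C$. Hence $\|k_a\|_\A\leqslant C\mu^{-1/4}\|a\|_\A$.

Let $N^2$ be the supremum of the left side of Eq.~\eqref{eq:dissipation} over all real $a$ supported in $J$ with $\|a\|_\A\leqslant1$. It is finite, because the smoothed densities are bounded on $[0,T]$. For any $b(x)$ supported in $J$ we have
\begin{equation*}
 \langle b\sqrt B\,k,d\rangle=\int\!\!\oint\check k(\xi,\theta)\,\sqrt B\,\varrho_{be^{i\xi x}}\dd\theta\dd\xi .
\end{equation*}
The real and imaginary parts of $be^{i\xi x}$ have Wiener norm at most $\|b\|_\A$, so
\begin{equation} \label{eq:test}
 \big\|\langle b\sqrt B\,k,d\rangle\big\|\leqslant2N\|b\|_\A\|k\|_\A .
\end{equation}
Substituting in Eq.~\eqref{eq:dissipation} gives $N^2\leqslant C_0+C\mu^{-1/4}\|u\|N$, and therefore
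\begin{equation} \label{eq:N}
 N\leqslant C_0+C\mu^{-1/4}\|u\| .
\end{equation}

It remains to remove the factor $\sqrt B$ from Eq.~\eqref{eq:test}. Let $\Phi^r$ be the flow of $v_x$. By Eq.~\eqref{eq:sizes}, $|v_x|^{-1/2}$ changes at a bounded rate along this flow. Consequently
\begin{equation} \label{eq:flow}
 \partial_\theta\Phi^r=\frac{v_x\circ\Phi^r}{v_x}\leqslant C\big(1+r^2|v_x\circ\Phi^r|\big),\qquad
 |\partial_x\Phi^r|\leqslant C|r|\big(1+r^2|v_x\circ\Phi^r|\big),
\end{equation}
where the second bound follows from the first by variation of constants.

The derivative of $\oint(k\circ\Phi^{t-t'})\,d_x(t')\dd\theta$ with respect to $t'$ is $u\oint Bf_x\,\partial_\theta(k\circ\Phi^{t-t'})\dd\theta$. We integrate it over $t-r\leqslant t'\leqslant t$ and use Young's inequality, bounding the times $t<r$ trivially. With $\{k\}=\mu\sup(|k|+|\partial_\theta k|)$, this gives
\begin{equation} \label{eq:transport}
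 \|\langle bk,d\rangle\|\leqslant\|\langle b\,k\circ\Phi^r,d\rangle\|+C(1+r)^3\|b\|_\A\{k\}\,(1+\|u\|),\qquad r\geqslant0 .
\end{equation}

There is a fixed $r_0$ for which $W=\int_0^{r_0}B\circ\Phi^{-r}\dd r\geqslant c$. This is clear if $B$ has no zeros. Otherwise, every trajectory comes close to the saddle-node phase within a bounded time, and $B$ is positive there. Write $k=\int_0^{r_0}k^{(r)}\dd r$ with $k^{(r)}=(B\circ\Phi^{-r})\,k/W$. Then
\begin{equation*}
 k^{(r)}\circ\Phi^r=B\,(k/W)\circ\Phi^r
\end{equation*}
contains the required factor. By Eq.~\eqref{eq:flow}, both $\{k^{(r)}\}$ and $[\sqrt B\,(k/W)\circ\Phi^r]$ are at most $C([k]+\{k\})$. Applying Eqs.~\eqref{eq:transport}, \eqref{eq:test} and \eqref{eq:N} to each $k^{(r)}$, we reach the main estimate of this section. For every smooth $k(x,\theta)$,
\begin{equation} \label{eq:key}
 \|\langle bk,d\rangle\|\leqslant\|b\|_\A\,\big([k]+\{k\}\big)\,\big(C_0+C\mu^{-1/4}\|u\|\big).
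\end{equation}

\section{Computation of the average activity} \label{sec:activity}

We now prove Theorem \ref{th:gain}. Let $\phi_x$ be the activity of the units with drive $x$, so that $\phi=\int g\,\phi_x\dd x$.

On the firing drives, a partition of unity gives $g=\sum_Jb_J$, with $b_J$ supported in the band $J$. By (H2), the norms $\|b_J\|_\A\leqslant C[b_J]$ are bounded, and decay faster than any power of the position of $J$. We have
\begin{equation*}
 \phi_x-\Omega(x)=\oint P\,d_x\dd\theta+u\oint wBf_x\dd\theta,\qquad P=wv_x .
\end{equation*}
Each band satisfies
\begin{equation} \label{eq:band}
 \Big\|\int b_J\,(\phi_x-\Omega)\dd x\Big\|\leqslant\|b_J\|_\A\,\mu^{1/16}\,\big(C_0+C\|u\|\big).
\end{equation}
Indeed, the term proportional to $u$ contributes at most $C\mu\|b_J\|_\A\|u\|$. If $\mu$ is bounded below, the other term is covered by Eq.~\eqref{eq:key}. Small $\mu$ is treated in Appendix \ref{app:threshold}. There is a bounded number of bands at each small dyadic length, so the bounds in Eq.~\eqref{eq:band} are summable.

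The resting units can be treated one at a time. Let $\mu$ now be the distance from $x$ to the nearest threshold, or $1$ if that distance is larger. Let $v^\pm\geqslant0$ be the positive and negative parts of $v_x$. By (H1), $\oint v^\pm\dd\theta\geqslant c\mu^{3/2}$. Along any trajectory,
\begin{equation*}
 v^-\dot\theta=-(v^-)^2+uBv^-\leqslant\tfrac14u^2B^2,\qquad\text{and likewise}\qquad-v^+\dot\theta\leqslant\tfrac14u^2B^2 .
\end{equation*}
Integrating in time, we see that the net number of turns, in either direction, is at most $1+C\mu^{-3/2}\|u\|^2$. The identity $\dot\theta^2+v_x^2=2v_x\dot\theta+u^2B^2$ then gives
\begin{equation} \label{eq:rest}
 \|\dot\theta\|+\|v_x(\theta)\|\leqslant C\big(1+\mu^{-3/4}\|u\|\big).
\end{equation}
The same bound holds for $\|\phi_x\|$, since $\phi_x$ is an average of $w(\theta)\dot\theta$. The singularity $\mu^{-3/4}$ is integrable in $x$. Together with Eq.~\eqref{eq:band}, this proves part (a).

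For part (b), we split $g=g_1+g_2+g_3$. The term $g_1$ is a finite sum of the $b_J$. The term $g_2$ is the restriction of $g$ to a compact set of resting drives for which all the zeros of $v_x$ are simple. The drives with a multiple zero are critical values of $-A/B$, so they form a null set by Sard's theorem. Moreover $F'(I_*)=\int g\,\Omega'\dd x$, where $\Omega'=\oint B(f^0)^2\dd\theta\leqslant C\mu^{-1/2}$ on the firing drives. By Eqs.~\eqref{eq:band} and \eqref{eq:rest}, we can therefore choose $g_1$ and $g_2$ so that the remainder satisfies
\begin{equation*}
 \Big\|\int g_3\,(\phi_x-\Omega-u\Omega')\dd x\Big\|\leqslant C_0+\frac\eta2\|u\| .
\end{equation*}
From here on the constants may depend on this choice. The filter $G_\tau$ does not increase norms. Integration by parts gives, for any function $h(t)$ and $\tau\geqslant1$,
\begin{equation} \label{eq:filter}
 \|G_\tau\dot h\|\leqslant\frac2\tau\|h\|+|h(0)| .
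\end{equation}

For a firing drive, the function $\chi_x(\theta)=\Sigma(\theta)-\int_0^\theta f^0_x$ is periodic. Differentiating it along the trajectories gives
\begin{equation*}
 \int g_1\,(\phi_x-\Omega-u\Omega')\dd x=\frac{\rm d}{{\rm d}t}\langle g_1\chi,d\rangle+u\,\langle g_1Bf^0,d\rangle .
\end{equation*}
By Eqs.~\eqref{eq:key} and \eqref{eq:filter}, the norm of this expression after filtering is at most $C_0+C(\tau^{-1}+\delta)\|u\|$.

For the drives in $g_2$, compactness provides $c_1>0$ such that $|\partial_\theta v_x|\geqslant c_1$ wherever $|v_x|\leqslant2c_1$. Take $\delta\max B\leqslant c_1/2$. A unit can cross an arc of $\{|v_x|>c_1\}$ only in the direction of $v_x$, and with speed at least $c_1/2$. After that it is trapped near a stable zero. It thus spends a total time of at most $4\pi/c_1$ in those arcs.

Near each zero $\theta_0$ of $v_x$, let $\chi_x$ be $\Sigma-\Sigma(\theta_0)$, cut off smoothly between the levels $|v_x|=c_1$ and $|v_x|=2c_1$. Then $|\chi_x|\leqslant C|v_x|$. The time derivatives of $\Sigma(\theta)$ and $\chi_x(\theta)$ are bounded, and they agree outside a set of times of bounded measure. By Eqs.~\eqref{eq:rest} and \eqref{eq:filter}, $\|G_\tau\phi_x\|\leqslant C+C\tau^{-1}\|u\|$.

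Adding the three contributions, and choosing $\delta$ and $1/\tau_0$ small, proves part (b).

\section{Comparison with the Wilson-Cowan model} \label{sec:WC}

The proof of Theorem \ref{th:main} has two steps. Averaging brings the network close to a fixed point or a cycle, and Theorem \ref{th:gain} then rules out any remaining oscillation near a fixed point.

Under a constant drive $x$, the number of turns in a time $L$ differs from $L\Omega(x)$ by at most one. Since $B\geqslant0$, the phase is a nondecreasing function of the input. If $I_-\leqslant I\leqslant I_+$ on $[t,t+L]$, it follows that
\begin{equation} \label{eq:count}
 LF(I_-)-2\leqslant\int_t^{t+L}\phi\dd t'\leqslant LF(I_+)+2,
\end{equation}
whatever the phases are at time $t$. We also have $|\dot X|\leqslant C(1+|X|)/\tau$. While $X$ remains bounded, the integral of $\phi-F(I)$ over any interval of length at most $\sqrt\tau$ is therefore bounded. Gronwall's inequality gives
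\begin{equation} \label{eq:shadow}
 \big|X(t+\tau s)-\Psi^s(X(t))\big|\leqslant C\tau^{-1/2}\qquad\text{for }X(t)\in\mathcal R,\quad0\leqslant s\leqslant2 .
\end{equation}
In particular, if $\tau$ is large then $X(t)\in\mathcal R$ for all $t\geqslant\tau$.

By Eq.~\eqref{eq:shadow}, every accumulation point of $X(t)$ is joined to itself by a chain of Wilson-Cowan orbits, with durations in $[1,2]$ and jumps of size $O(\tau^{-1/2})$. As the allowed jumps shrink, the closure of the set of such points decreases to the chain recurrent set \cite{Conley}. The accumulation set of $X(t)$ is connected. For large $\tau$ it therefore lies in a prescribed small neighborhood of a single fixed point or cycle. In the case of a cycle, Eq.~\eqref{eq:shadow} gives alternative (ii).

Suppose instead that $\xi=X-X_*$ stays small from some time on, where $X_*$ is a fixed point. We take that time as the new origin. Assumption (H3) still holds, with a larger $E_0$, because the entropy grows at a rate of at most $C(1+|\omega|)$. Let $M$ be the Jacobian of Eq.~\eqref{eq:WC} at $X_*$. With $I_*=KX_*$ and $u=K\xi$,
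\begin{equation*}
 \tau\dot\xi=M\xi+e,\qquad e_j=\phi_j-F_j(I_{*j})-F_j'(I_{*j})u_j .
\end{equation*}
The bounded function $z=\xi-G_\tau e$ satisfies $\tau\dot z=Mz+(M+1)G_\tau e$. Since $M$ is hyperbolic, we can solve forward from time $0$ on its stable subspace, and backward from time $T$ on its unstable subspace. This gives $\|z\|\leqslant C\|G_\tau e\|+C\sqrt\tau$, with $C$ independent of $T$ and $\tau$. By Eq.~\eqref{eq:slope},
\begin{equation*}
 \|\xi\|\leqslant C_0+C\sqrt\tau+C\eta\|\xi\| .
\end{equation*}

We choose first $\eta$, with $C\eta\leqslant1/2$ at all the fixed points, then neighborhoods in which $|u|\leqslant\delta$, and then $\tau_0$. None of these choices involves the initial state. The norm $\|\xi\|$ is now bounded independently of $T$. Thus $\xi\in L^2(0,\infty)$, and $\phi-X_*\in L^2(0,\infty)$ by Eq.~\eqref{eq:gain}. Both functions have bounded derivatives, so they tend to zero.

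For the same reason, Eq.~\eqref{eq:key} shows that $\langle bk,d\rangle\to0$ on every band. The firing units therefore approach the distribution $gf^0$ weakly. For almost every resting drive the zeros of $v_x$ are simple, and each unit converges to one of them because $u\to0$. At most one trajectory converges to each unstable zero, so almost all of these units reach stable resting states. This proves alternative (i), and completes the proof of Theorem \ref{th:main}.

The last step is a small-gain argument in the sense of Zames \cite{Zames}. It has a version in which the synapses need not be slow. Let $X_*$ be a fixed point, and let $\Gamma$ be the largest of the constants in Eq.~\eqref{eq:gain} at the inputs $KX_*$. Eq.~\eqref{eq:network} gives $\|\xi\|\leqslant\sqrt\tau|\xi(0)|+C_0+\Gamma|K|\,\|\xi\|$, where $|K|$ is the operator norm. Hence, if $\Gamma|K|<1$, every solution satisfying (H3) converges to $X_*$, for every $\tau>0$.

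\section{Results for Adler units and theta neurons} \label{sec:adler}

We turn to Theorem \ref{th:cycle}. For these two models the activity forgets the initial phases altogether. Appendix \ref{app:memory} shows that, for inputs in a fixed bounded range,
\begin{equation} \label{eq:forget}
 \phi(t)-F(I(t))-R[I](t)\to0\qquad\text{as }t\to\infty .
\end{equation}
The correction $R$ depends only on the past input, which we extend to negative times by a constant. It commutes with time translations, vanishes for constant inputs, and is continuous under locally uniform convergence. If two inputs have derivatives of size $O(1/\tau)$, and $h=I-I'$ is their difference, then
\begin{equation} \label{eq:memory}
 \big|R[I](t)-R[I'](t)\big|\leqslant o(1)\,|h(t)|+C\int_0^\infty\frac{|h(t-r)-h(t)|}{(1+r)^3}\dd r ,
\end{equation}
uniformly as $\tau\to\infty$. Comparison with a constant input gives $|R|\leqslant C/\tau$.

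Take a solution in case (ii). Every sequence of translates $X(t_m+\cdot)$ with $t_m\to\infty$ has a locally uniformly convergent subsequence. Its limit stays near the cycle for all $t\in\mathbb R$, and solves
\begin{equation} \label{eq:limit}
 \tau\dot X=-X+F(KX)+R[KX].
\end{equation}
It is enough to show that there is only one such solution up to time translation, and that it is periodic.

The curves $F_j$ are now smooth. Near the cycle we use its phase $\vartheta$, lifted to $\mathbb R$, and transverse coordinates $q$. For small $\varepsilon$ and large $\tau$ we have $1/2\leqslant\tau\dot\vartheta\leqslant2$, so $\vartheta$ can serve as the independent variable. Consider two such solutions $X$ and $X'$ of Eq.~\eqref{eq:limit}. Let $\Delta$ be the supremum of $|R-R'|$, compared at equal values of $\vartheta$.

The difference $q-q'$ is a bounded solution of a linear equation in $\vartheta$, with forcing of size $C\Delta$. The coefficients are uniformly close to those of the transverse linearization at the cycle, which is hyperbolic. Hence $|q-q'|\leqslant C\Delta$. The equations of motion then give
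\begin{equation*}
 \Big|\frac{{\rm d}(X-X')}{{\rm d}\vartheta}\Big|\leqslant C\Delta,\qquad\Big|\frac{{\rm d}(t-t')}{{\rm d}\vartheta}\Big|\leqslant C\tau\Delta .
\end{equation*}

Fix a value of $\vartheta$, and set both clocks to zero there. At time $-r$, the first solution was at a phase at most $2r/\tau$ earlier. The second one passed through that phase within a time $C\Delta r$ of $-r$, and its speed is at most $C/\tau$. The difference $h$ of the inputs, at equal times, therefore satisfies
\begin{equation*}
 |h(0)|\leqslant C\Delta,\qquad|h(-r)-h(0)|\leqslant C\Delta r/\tau .
\end{equation*}
Eq.~\eqref{eq:memory} gives $\Delta\leqslant(o(1)+C/\tau)\Delta$, so $\Delta=0$ for large $\tau$. The two solutions thus agree up to a time translation. Comparing a solution with itself, with the lift of $\vartheta$ shifted by one turn, shows that it is periodic. This proves Theorem \ref{th:cycle}.

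\section{Discussion and conclusions} \label{sec:conclusions}

Roulet and Mindlin observed that a neural oscillator built from excitable units often behaves like the Wilson-Cowan model \cite{RM}. We have proved that, with slow synapses and away from bifurcations, this agreement holds for general excitable phase models and general smooth heterogeneity. It holds for all times, and for all initial states satisfying (H3). In particular, the network cannot sustain a small periodic or chaotic oscillation around a hyperbolic Wilson-Cowan fixed point. The balance law in Eq.~\eqref{eq:balance} takes the place of an exact reduction. It does not provide closed equations, but it bounds what the discarded phases can do.

Our setting differs from that of \cite{RM} in two ways. The coupling acts through the filtered activity and is not instantaneous. Some condition of this kind is needed, since fast synapses can produce rhythms that the Wilson-Cowan model lacks \cite{Devalle}. Also, (H2) excludes the Lorentzian, whose tails cause the divergences discussed in \cite{RM}.

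Several questions remain open. We have not computed $\tau_0$ or a rate of convergence, and exact convergence is a statement about infinite populations. For general units, alternative (ii) is only approximate. A unit with several harmonics can lock to a subharmonic of the rhythm in more than one way, and so retain information about its initial phase. We do not know whether any form of Theorem \ref{th:cycle} survives in that case.

\appendix
\section{On the units close to threshold} \label{app:threshold}

Here we prove Eq.~\eqref{eq:band} for small $\mu$. The factor $\mu^{-1/4}$ in Eq.~\eqref{eq:key} is not summable over the bands. To compensate for it, we observe each spike a long time in advance, while the unit is still near the saddle-node. We take
\begin{equation*}
 r=\mu^{-5/16},\qquad\text{so that}\qquad\mu r^3=\mu^{-1/4}r^{-1}=\mu^{1/16}.
\end{equation*}

Write $v=|v_x|$. By Eq.~\eqref{eq:sizes}, the flow $\Phi$ crosses the arc $\{y\geqslant L/r\}$ in a time of at most $Cr/L$. This is less than $r$ for a suitable fixed $L$. The complementary arc contains $\{y\leqslant\sqrt\mu\}$, so crossing it takes at least $c\mu^{-1/2}>r$. The points $\theta$ and $\Phi^r\theta$ therefore cannot both lie in the first arc, and one of them has $v\leqslant Cr^{-2}$. Changing variables with $\partial_\theta\Phi^r=v\circ\Phi^r/v$, we find
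\begin{equation*}
 \oint(v\circ\Phi^r)^2\dd\theta=\oint v\;(v\circ\Phi^{-r})\dd\theta\leqslant Cr^{-2}.
\end{equation*}

Let $k=P\circ\Phi^r$. We have $|P|\leqslant Cv$, and the first derivatives of $P$ are bounded. Since $\mu r^3\leqslant1$, Eq.~\eqref{eq:flow} gives
\begin{equation*}
 |k|+\mu|\partial_xk|\leqslant C\big(v\circ\Phi^r+r^{-2}\big),\qquad\{k\}\leqslant C\mu r^2\leqslant C/r .
\end{equation*}
Hence $[k]+\{k\}\leqslant C/r$. Since $\{P\}\leqslant C\mu$, Eqs.~\eqref{eq:transport} and \eqref{eq:key} yield
\begin{equation*}
 \|\langle bP,d\rangle\|\leqslant\|b\|_\A\Big[r^{-1}\big(C_0+C\mu^{-1/4}\|u\|\big)+C\mu r^3(1+\|u\|)\Big]
 \leqslant\|b\|_\A\,\mu^{1/16}\big(C_0+C\|u\|\big).
\end{equation*}

\section{Loss of memory for Adler units and theta neurons} \label{app:memory}

We prove Eqs.~\eqref{eq:forget} and \eqref{eq:memory}. The idea of continuing to complex excitabilities is due to Ott and Antonsen \cite{OA09}, and was extended to these models in \cite{PD}. We combine it with almost analytic extensions \cite{HS}, so that $g$ need not be analytic.

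For both models, $\zeta=e^{i\theta}$ obeys a Riccati equation. Its evolution from time $t'$ to time $t$ is a M\"obius map $M_{t,t'}$ \cite{MMS}, which depends holomorphically on $\omega$. Let the input and ${\rm Re}\,\omega$ be bounded, and let $\sigma={\rm Im}\,\omega>0$ be small. At real phases ${\rm Im}\,\dot\theta=\sigma B\geqslant0$, so the closed unit disk is mapped into itself.

After one unit of time, a real initial phase has imaginary part $\sigma\,\partial_\omega\theta+O(\sigma^2)$. Here $\partial_\omega\theta\geqslant c$, by variation of constants, because a trajectory cannot linger at a zero of $B$. Thus $M_{t'+1,t'}$ maps the disk into $\{|\zeta|\leqslant1-c\sigma\}$. By the Schwarz-Pick lemma, it contracts the hyperbolic metric by the factor $1-c\sigma$. Over times of at most one the Euclidean derivatives are bounded. It follows that, on the closed disk,
\begin{equation} \label{eq:contraction}
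 |\partial_\zeta M_{t,t'}|\leqslant C\sigma^{-1}e^{-c\sigma(t-t')} .
\end{equation}
In particular, the limit $\alpha(\omega,t)=\lim_{t'\to-\infty}M_{t,t'}(0)$ exists, and is continuous under locally uniform convergence of the input.

Given a smooth, compactly supported $b$, extend it to small $\sigma>0$ by its Taylor polynomial of degree three, multiplied by a cutoff in $\sigma$. The extension satisfies $|\bar\partial b|\leqslant C\sigma^3$. For $h$ holomorphic in this strip and continuous up to the real axis, Stokes' theorem gives
\begin{equation} \label{eq:stokes}
 \int_{\mathbb R}b\,h\dd\omega=\mathcal L_b[h],\qquad\mathcal L_b[h]=2i\iint_{\sigma>0}\bar\partial b\;h\dd({\rm Re}\,\omega)\dd\sigma .
\end{equation}
Expand $wv_x={\rm Re}\sum_{m\geqslant0}(p_m+xq_m)e^{im\theta}$, where the coefficients decay rapidly, and define
\begin{equation*}
 \mathcal F[I](t)={\rm Re}\sum_{m\geqslant0}\mathcal L_g\Big[\big(p_m+(\omega+I(t))q_m\big)\,\alpha(\omega,t)^m\Big],\qquad R[I]=\mathcal F[I]-F(I).
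\end{equation*}

By Eqs.~\eqref{eq:contraction} and \eqref{eq:stokes}, for each $m$ and each initial phase $\theta_0$,
\begin{equation*}
 \int b(\omega)\big[M_{t,0}(e^{i\theta_0})^m-M_{t,0}(0)^m\big]\dd\omega\to0\qquad\text{as }t\to\infty .
\end{equation*}
The bracket is bounded by $2$, so this extends to every integrable, compactly supported $b$. We apply it to $g(\omega)f_\omega(\theta_0,0)$ and to $\omega$ times this function, and integrate over $\theta_0$ by dominated convergence. This replaces $e^{i\theta}$ by $M_{t,0}(0)$ in the activity. One more use of Eqs.~\eqref{eq:contraction} and \eqref{eq:stokes} replaces $M_{t,0}(0)$ by $\alpha$. Hence $\phi-\mathcal F[I]\to0$, which is Eq.~\eqref{eq:forget}. For a constant input $\mathcal F$ is constant in time, and it equals $F(I)$ by Eq.~\eqref{eq:count}.

Finally, a variation $h$ of the input produces the variation
\begin{equation*}
 \int_0^\infty\big(i\zeta B\;\partial_\zeta M_{t,t-r}\big)\big|_{\zeta=\alpha(\omega,t-r)}\;h(t-r)\dd r
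\end{equation*}
of $\alpha(\omega,t)$, where $i\zeta B$ is a polynomial in $\zeta$. The variation of $\mathcal F$ therefore has the form $\Lambda_0h(t)+\int_0^\infty\Lambda(r)h(t-r)\dd r$, with
\begin{equation*}
 |\Lambda(r)|\leqslant C\int_0^1\sigma^2e^{-c\sigma r}\dd\sigma\leqslant C(1+r)^{-3}.
\end{equation*}
For a constant input, $\Lambda_0+\int\Lambda\dd r=F'(I)$. By dominated convergence, $\Lambda_0+\int\Lambda\dd r-F'(I(t))$ tends to zero uniformly as $\sup|\dot I|\to0$. Integrating the variation of $R$ along the segment from $I'$ to $I$ gives Eq.~\eqref{eq:memory}.

\end{document}
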